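# Exact Control of Underactuated Reaction-Diffusion Cascades with a Nonlinearity of Odd Degree via Boundary Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ semilinear reaction-diffusion equations in cascade, where only the Dirichlet value of the first state is controlled, on an arbitrary open part of the boundary. Linear systems of this kind can fail to be stabilizable. We show that a nonlinear term of odd degree in the actuated state removes this obstruction, for all diffusion coefficients and on every smooth bounded connected domain in any dimension. The term must appear in the second equation, or in the first one if the cascade couplings are linear. No symmetry is required, so the FitzHugh–Nagumo kinetics with any threshold is covered. We prove local exact controllability to trajectories in any time, exact steering along paths of steady states, and local stabilization at a doubly exponential rate by sampled-data feedback. Exact controllability to trajectories is global, in any time, if the first equation involves only the first state, the first coupling is a polynomial of odd degree at least three, the other couplings are linear, and the remaining terms are globally Lipschitz. The controls are trains of short boundary pulses, each of which acts like an actuator on all $m$ states. An example shows that their amplitude cannot in general be small, even for small initial errors.

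## I. Introduction

The control of coupled parabolic equations through the boundary value of one state is a long-standing problem, both in controllability theory [1] and in feedback design [2]. It arises for activator-inhibitor systems and reaction chains in which only one species can be supplied through the wall.

Kitsos and Fridman [3] studied linear one-dimensional cascades with distinct diffusion coefficients. With distributed actuation, they obtained any decay rate. For boundary actuation, they proposed a controller with a limited rate under a dissipativity condition, and they left nonlinear systems for future work.

The gap between the two types of actuation is intrinsic to linear systems. Eigenvalues of different spatial modes may coincide, in which case the Hautus test fails for a boundary input [4]. Even when they do not coincide, the minimal time of null control depends on arithmetic properties of the diffusion coefficients and can be infinite [5]. Spectral feedback designs for one-dimensional cascades are given in [6]. In higher dimensions, boundary null controllability has been obtained for equal diffusion coefficients, under a geometric control condition [7] or on cylinders [8].

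Nonlinear results obtained by linearization, such as [9], inherit these restrictions, and the problem with one boundary control is listed as open in [10]. For *distributed* controls, it is known that odd power couplings can compensate for an uncontrollable linearization [11]–[13]. The closest of these works is that of Coron, Guerrero and Rosier [11]. Such proofs prescribe the actuated state on an open subset of the domain, which a boundary input cannot do. We also refer to [14] for distributed stabilization of a semilinear cascade.

In this work, the nonlinearity is used to create the missing actuators. A short boundary pulse produces a reaction in a thin layer. Seen from outside the layer, this reaction acts like a boundary input on the unactuated states. Its effects on successive states differ by large factors, and we separate them by assigning finitely many moments of the reaction.

The contributions are the following.

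1. Local exact controllability to trajectories for cascades with a nonlinearity of odd leading degree (Theorem 1). There is no spectral, arithmetic, dissipativity or geometric control condition.
2. Under the same hypothesis, exact steering along paths of steady states and local sampled-data stabilization (Corollary 1).
3. Global exact controllability to trajectories in any time, for Lipschitz cascades driven by an autonomous first equation through a polynomial of odd degree at least three (Theorem 2).

Several ingredients have earlier sources. Passing through auxiliary trajectories is Coron's return method [15]. Generating new directions by fast inputs goes back to [16], and oscillating wall layers are used for the Navier–Stokes equations in [17]. Lemma 2 uses the algebraic elimination of fictitious controls [18]. Decay through vanishing moments appears in [19], [20]. Iteration on shrinking time intervals is surveyed in [21], and steering along steady states is due to [22] for a scalar equation.

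Section II states the problem. Section III constructs the pulses, and Section IV contains the main results. Section V treats an example, and Section VI concludes.

*Notation:* The canonical basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $B=e_1$. We write $\partial_l f_i=\partial f_i/\partial z_l$, $\partial_{\mathbf n}$ for the outward normal derivative, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$. By $W^{2,1}$ we denote the parabolic Sobolev space with exponent $2n+4$. Its elements and their spatial gradients are $1/4$-Hölder continuous in $(t,x)$. Standard parabolic estimates [23] are used freely, and constants $C$ may change from line to line.

## II. Problem Statement and Requirements

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be bounded, connected and smooth. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. For $m\ge2$, consider

$$
\begin{aligned}
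z_t&=D\Delta z+f(z)&&\text{in }(0,T)\times\Omega,\\
z&=B\,\mathbf 1_\Gamma u&&\text{on }(0,T)\times\partial\Omega,\\
z(0)&=z^0.
\end{aligned}\tag{1}
$$

Here $D=\operatorname{diag}\{d_1,\dots,d_m\}$ with arbitrary $d_i>0$, and the control $u(t,x)$ is real-valued and bounded. A solution is a bounded function $z\in C([0,T];L^2(\Omega;\mathbb R^m))$ such that

$$
\big[\langle z,\varphi\rangle\big]_0^t=\int_0^t\!\!\int_\Omega \big(z\cdot(\varphi_t+D\Delta\varphi)+f(z)\cdot\varphi\big)-d_1\int_0^t\!\!\int_\Gamma u\,\partial_{\mathbf n}\varphi_1
\tag{2}
$$

for all smooth $\varphi$ vanishing on $\partial\Omega$. Such solutions are unique. A *trajectory* $(\bar z,\bar u)$ is a solution that is continuous on $(0,T]\times\overline\Omega$.

**Assumption 1.** The map $f$ is smooth, and $f_i$ depends only on $z_{i-1},\dots,z_m$ for $i\ge2$.

This is the nonlinear form of the cascade structure of [3]. The next assumption concerns one boundary value $v_*\in\mathbb R$. Put $z_*=v_*B$.

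**Assumption 2.** One of the following holds:

- $r=2$, and $\partial_{i-1}f_i(z_*)\ne0$ for $3\le i\le m$;
- $r=1$, and $\partial_{i-1}f_i$ is a nonzero constant for $2\le i\le m$.

Moreover, for some odd $p\ge3$ and some $c\ne0$, the function $g(v)=f_r(z_*+vB)-f_r(z_*)$ satisfies

$$
\frac{g(v)-g'(0)v}{v^p}\to c\qquad\text{either as }v\to0\text{ or as }|v|\to\infty .
\tag{3}
$$

We then call $v_*$ *admissible*.

**Remark 1.** If $v\mapsto f_r(vB)$ is a polynomial of odd degree at least three, then (3) holds for every $v_*$, whatever its lower-order terms. When $r=2$, the linearized coupling $\partial_1f_2(z_*)$ is allowed to vanish.

The last assumption is used only for the global result. It implies Assumption 1 and makes every value admissible, with $r=2$.

**Assumption 3.** We have $f_1=f_1(z_1)$ and

$$
f_2=g_0(z_1)+\tilde f_2(z_2,\dots,z_m),\qquad f_i=q_iz_{i-1}+\tilde f_i(z_i,\dots,z_m)\quad(i\ge3).
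$$

Here $g_0$ is a polynomial of odd degree $p\ge3$ with leading coefficient $c$, the constants $q_i$ are nonzero, and $f_1,\tilde f_2,\dots,\tilde f_m$ are smooth and globally Lipschitz.

**Problem 1.** Given $T>0$ and a trajectory $\bar z$, find $u$ such that $z(T)=\bar z(T)$:

(i) for $z^0$ close to $\bar z(0)$, under Assumptions 1 and 2;

(ii) for every bounded $z^0$, under Assumption 3.

The error $y=z-\bar z$ satisfies $y_t=D\Delta y+F(y)$, where

$$F(y)=F(t,x,y):=f(\bar z(t,x)+y)-f(\bar z(t,x)).$$

## III. Boundary Pulses

In this section, we show that a pulse applied to $z_1$ can reproduce a localized source acting on all the states. We treat together the *local setting* (L), where Assumptions 1 and 2 hold, and the *global setting* (G), where Assumption 3 holds and $r=2$.

In (L), put $q_i=\partial_{i-1}f_i(z_*)$ for $i>r$. In both settings, put $q_i=0$ for $i\le r$. Define

$$
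\hat g(v)=\begin{cases}g(v)-g'(0)v&\text{in (L) with }r=1,\\ g(v)&\text{in (L) with }r=2,\\ cv^p&\text{in (G).}\end{cases}
$$

In each case, $\hat g(0)=0$ and $\hat g$ satisfies (3). Set $\kappa=2m+n+3$, and fix a noninteger $\nu$ and an integer $N$ with

$$
\nu-2m>4(m+n)(2p\kappa+\kappa+4),\qquad 2N\ge\nu+2m+4 .
\tag{4}
$$

Finally, let $\nu_i=\nu-2(i-r)$.

### A. A Linear Cascade in the Half-Space

Let $\mathbb H$ be the set of points $P=(s,X)$ with $s\in\mathbb R$ and $X=(X',\xi)\in\mathbb R^{n-1}\times[0,\infty)$. We write

$$\vartheta=(s,X'),\qquad \lambda\circ P=(\lambda^2s,\lambda X),\qquad |P|=|s|^{1/2}+|X|,\qquad \rho=1+|P|.$$

In degrees of polynomials and lengths $|\beta|$ of multi-indices, the variable $s$ counts twice.

For a function $S$ on $\mathbb H$, put $S_P(P')=S(P+\rho(P)\circ P')$, for those $|P'|<1/2$ where this is defined. Let $\mathcal X_\sigma$ and $\mathcal Y_\sigma$ be the Banach spaces with norms

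$$\sup_P\rho(P)^\sigma\|S_P\|_{L^{2n+4}}\qquad\text{and}\qquad\sup_P\rho(P)^\sigma\|S_P\|_{W^{2,1}} .$$

Then $\mathcal Y_\sigma\subset\mathcal X_\sigma$, and $|Y|+\rho|\nabla Y|\le C\rho^{-\sigma}\|Y\|_{\mathcal Y_\sigma}$. We call $S\in\mathcal X_\sigma$ *balanced* if $\int_{\mathbb H}S\Theta=0$ for every polynomial $\Theta$ that is odd in $\xi$ and has degree less than $\sigma-n-2$.

**Lemma 1.** Let $d>0$, and let $\sigma>n$ be a noninteger. Consider $Y_s-d\Delta Y=S$ in $\mathbb H$.

(i) For balanced $S\in\mathcal X_{\sigma+2}$, there is a solution $Y\in\mathcal Y_\sigma$ that vanishes on $\{\xi=0\}$ and is balanced in $\mathcal X_\sigma$.

(ii) For every $S\in\mathcal X_{\sigma+2}$, there is a solution $Y\in\mathcal Y_\sigma$, with no boundary condition imposed.

In both cases, $S\mapsto Y$ is linear and bounded.

*Proof:* Extend $S$ to $\mathbb R^{1+n}$ so that it annihilates all polynomials of degree less than $\sigma-n$. In (i), take the odd extension. In (ii), extend by zero and add a linear combination of fixed test functions supported in $\{\xi<0\}$.

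Put $Y=\mathcal K*S$, where $\mathcal K$ is the heat kernel. This kernel is smooth away from the origin and homogeneous of degree $-n$. Normalize $S$, and let $k=\lfloor\sigma-n\rfloor$. Hölder's inequality shows that $Y$ is bounded for $|P|\le1$.

Let $|P|\ge1$. The region $|P'|\ge|P|/2$ contributes $O(|P|^{-\sigma})$ to $Y(P)$, by Hölder's inequality near $P'=P$ and homogeneity elsewhere. For $|P'|\le|P|/2$, Taylor's formula gives

$$\mathcal K(P-P')=\sum_{|\beta|\le k}\mathcal K_\beta(P)P'^\beta+O\big(|P|^{-n-k-1}|P'|^{k+1}\big),\qquad |\mathcal K_\beta(P)|\le C|P|^{-n-|\beta|}.$$

Since $k<\sigma-n<k+1$, the remainder contributes $O(|P|^{-\sigma})$. So does each polynomial term, because

$$\int_{|P'|\le|P|/2}SP'^\beta=-\int_{|P'|>|P|/2}SP'^\beta=O(|P|^{|\beta|+n-\sigma}).$$

Rescaled interior estimates now give $Y\in\mathcal Y_\sigma$.

In (i), $Y$ is odd in $\xi$. Let $\Theta$ be odd, of degree less than $\sigma-n-2$, and let $\mathcal I$ denote integration in $s$ from $0$. The finite sum $\tilde\Theta=-\sum_{j\ge0}(-d\Delta)^j\mathcal I^{j+1}\Theta$ is odd, has degree less than $\sigma-n$, and satisfies $-\tilde\Theta_s-d\Delta\tilde\Theta=\Theta$. Integration by parts gives $\int Y\Theta=\int S\tilde\Theta=0$. The error due to a cutoff at radius $\lambda$ is $O(\lambda^{\deg\Theta+n+2-\sigma})$, which tends to zero. ∎

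Define $\mathcal X=\prod_i\mathcal X_{\nu_i+2}$, $\mathcal Y=\prod_i\mathcal Y_{\nu_i}$ and

$$(\mathcal LY)_i=\partial_sY_i-d_i\Delta Y_i-q_iY_{i-1}.$$

For $S\in\mathcal X_{\nu+2}$, let $\mu(S)$ be the finite vector of moments

$$\mu_{j,\beta}(S)=\int_{\mathbb H}S\,\xi^j\vartheta^\beta,\qquad j\text{ odd},\quad j+|\beta|<\nu-n .$$

The next lemma moves all obstructions to decay into equation $r$.

**Lemma 2.** There are bounded linear maps $\mathcal G:\mathcal X\to\mathcal Y$ and $\Lambda$, from $\mathcal X$ to the space of moment vectors, such that:

- $(\mathcal GS)_i=0$ on $\{\xi=0\}$ for $i\ge2$;
- $\Lambda(S_re_r)=\mu(S_r)$;
- $\Lambda S=0$ implies $\mathcal L\mathcal GS=S$.

*Proof:* For $i\ge r$, choose test functions in $\{\xi>0\}$ that are dual to the odd monomials of degree less than $\nu_i-n$. They define a finite-rank projection $\pi_i$ on $\mathcal X_{\nu_i+2}$ whose kernel is the space of balanced functions.

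Set $Z_m=0$ and

$$Z_{i-1}=q_i^{-1}\big((\partial_s-d_i\Delta)Z_i-\pi_iS_i\big),\qquad i=m,\dots,r+1 .$$

These are test functions in $\{\xi>0\}$. Put $\tilde S=S_r-(\partial_s-d_r\Delta)Z_r$ and $\Lambda S=\mu(\tilde S)$.

Let $Y^0_r$ be given by Lemma 1(i) with source $\tilde S-\pi_r\tilde S$. For $i=r+1,\dots,m$, let $Y_i^0$ be given by Lemma 1(i) with source $q_iY^0_{i-1}+S_i-\pi_iS_i$. This source is balanced in $\mathcal X_{\nu_i+2}=\mathcal X_{\nu_{i-1}}$.

Define $(\mathcal GS)_i=Y_i^0+Z_i$ for $i\ge r$. If $r=2$, obtain $(\mathcal GS)_1$ from Lemma 1(ii) with source $S_1$. Then $\mathcal L\mathcal GS=S-(\pi_r\tilde S)e_r$, which proves the claims. ∎

### B. Pulses with Prescribed Moments

For $U\in C_c^\infty(\mathbb R\times\mathbb R^{n-1})$, let $\omega$ be the bounded solution of $\omega_s=d_1\Delta\omega$ in $\mathbb H$ that equals $U$ on $\{\xi=0\}$ and vanishes for large negative $s$. We call $W=\partial_s^N\omega$ the *pulse* generated by $U$.

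Local estimates at scale $\rho$ give $|\partial_s^k\omega|\le C_k\rho^{-2k}$. Hence

$$|W|\le C\rho^{-2N},\qquad\int_{\mathbb R}W(s,X)\,ds=0 .\tag{5}$$

Pulses form a vector space, which is invariant under translations in $\vartheta$ and under the dilations $W^\lambda(P)=W(\lambda^{-1}\circ P)$.

Let $J$ be the set of positive odd integers below $\nu-n$, and put

$$I_j(W)=\int_{\mathbb H}\hat g(W)\,\xi^j,\qquad I(W)=(I_j(W))_{j\in J}.$$

Note that $I_j(W^\lambda)=\lambda^{n+2+j}I_j(W)$.

**Lemma 3.** For each $j\in J$, the functional $I_j$ takes both signs on pulses.

*Proof:* Suppose that $\int W^p\xi^j=0$ for all pulses. Differentiating in the direction of a pulse $V$ gives $\int W^{p-1}V\xi^j=0$. Replace $W$ by $W^\lambda$, divide by $\lambda^{n+2+j}$ and let $\lambda\to0$. We obtain $V(0)\int W^{p-1}\xi^j=0$. As $p-1$ is even, this is false when $V(0)\ne0$ and $W\ne0$.

So some pulse has $\int W^p\xi^j\neq0$. By (5), linear terms of $\hat g$ do not contribute to $I_j$. By (3) and dominated convergence,

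$$\theta^{-p}I_j(\theta W)\to c\int W^p\xi^j,$$

either as $\theta\to0$ or as $|\theta|\to\infty$. Since $p$ is odd, $\theta W$ and $-\theta W$ give opposite signs for a suitable $\theta$. ∎

**Lemma 4.** There are a closed ball $\mathbb B=\{|a|\le a_0\}$ in the space of moment vectors, an invertible matrix $\mathcal T$, and pulses $W_a$ such that

$$|\mathcal T\mu(\hat g(W_a))-a|\le a_0/2\qquad(a\in\mathbb B).\tag{6}$$

Their generators $U_a$ have supports in a fixed compact set and depend continuously on $a$ in $C^\infty$.

*Proof:* *Step 1: moments in $\xi$.* The convex cone generated by the vectors $I(W)$ is $\mathbb R^J$. Otherwise there would be $b\neq0$ with $\sum_jb_j\lambda^{n+2+j}I_j(W)\ge0$ for all $W$ and $\lambda$. Letting $\lambda\to\infty$ would contradict Lemma 3 for the largest $j$ with $b_j\ne0$.

Finitely many vectors $I(W)$ therefore generate $\mathbb R^J$ as a cone. Rounding the coefficients shows that every point of $\mathbb R^J$ lies within a fixed distance $C_0$ of a finite sum of vectors $I(W)$.

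The vectors $\partial_\lambda I(W^\lambda)$ span $\mathbb R^J$. Indeed, a vector $b$ orthogonal to all of them satisfies $b_jI_j(W)=0$ for all $j$ and $W$. By the inverse function theorem, there are $|J|$ pulses $V_l$ such that $(\lambda_l)\mapsto\sum_lI(V_l^{\lambda_l})$ has a continuous right inverse on an open ball, of center $b^1$ and radius $\epsilon_1$.

Take $k$ copies of this list, with $k\epsilon_1>C_0+1$. Add fixed pulses whose vectors $I$ sum to a point within $C_0$ of $-kb^1$. We obtain a finite list of pulses $V_l(b)$, each a dilation of a fixed pulse by a factor continuous in $b$, such that

$$\sum_lI(V_l(b))=b\qquad(|b|\le1).$$

*Step 2: moments in $\vartheta$.* Choose finitely many points $\vartheta_k$ on which the monomials $\vartheta^\beta$, $|\beta|<\nu-n$, are linearly independent. There are then linear maps $a\mapsto b^k(a)\in\mathbb R^J$ with $\sum_k\vartheta_k^\beta b^k_j(a)=a_{j,\beta}$. Choose $a_0$ so that $|b^k(a)|\le1$ on $\mathbb B$, and put $V_{kl}=V_l(b^k(a))$.

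Choose pairwise distinct points $\vartheta_{kl}$ so close to $\vartheta_k$ that the vector

$$\Big(\sum_{k,l}\vartheta_{kl}^\beta I_j(V_{kl})\Big)_{j,\beta}\tag{7}$$

is within $a_0/4$ of $a$, for all $a\in\mathbb B$. Let $W_a$ be the sum of the pulses $V_{kl}$ translated by $L\circ\vartheta_{kl}$, and let $\mathcal T=\operatorname{diag}(L^{-|\beta|})$.

We claim that $\mathcal T\mu(\hat g(W_a))$ converges to (7) as $L\to\infty$, uniformly in $a$. Each translated pulse alone gives the corresponding term of (7), because $L^{-|\beta|}(\vartheta+L\circ\vartheta_{kl})^\beta\to\vartheta_{kl}^\beta$. For the interactions, we use

$$\Big|\hat g\Big(\sum_iv_i\Big)-\sum_i\hat g(v_i)\Big|\le C\sum_{i\ne i'}|v_iv_{i'}|$$

for bounded $v_i$. Take two different centers, and let $\rho'$ be the weight $\rho$ measured from the nearer one. By (5), the product of the two pulses is at most $CL^{-2N}\rho'^{-2N}$. Also $L^{-|\beta|}|\xi^j\vartheta^\beta|\le C\rho'^{\,j+|\beta|}$. The interactions thus contribute $O(L^{-2N})$, and (6) holds for a large fixed $L$. ∎

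### C. Virtual Actuators on All States

For $x_0\in\partial\Omega$, take a chart $\Phi$ from a half-ball in $\{\xi\ge0\}$ onto a neighborhood of $x_0$ in $\overline\Omega$, with $\Phi(0)=x_0$ and $\Phi'(0)$ orthogonal. We choose these charts with bounds uniform in $x_0$. Around a point $(\hat t,x_0)$, we use the variables

$$t=\hat t+\delta^2s,\qquad x=\Phi(\delta X).$$

Put $R=\delta^{-1/(4(m+n))}$, and let $\mathcal Q$ be the region $|P|\le2R$.

Fix a test function $\Psi$ supported in $\{\xi>0,\ |P|<1\}$ with $\int\Psi\xi=-1$. Put $\psi(t,x)=\delta^{-n-3}\Psi(s,X)$. For $\varphi$ vanishing on $\partial\Omega$, a first-order expansion gives

$$\iint\psi\,\varphi=\partial_{\mathbf n}\varphi(\hat t,x_0)+O\big(\delta^{1/4}\|\nabla\varphi\|_{C^{1/4}}\big).\tag{8}$$

Thus a source $h\psi$, with $h\in\mathbb R^m$, acts like a point boundary input on all the states.

Set $A=1$ in (L) and $A=\delta^{-\kappa}$ in (G).

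**Lemma 5.** There are $\varepsilon_*,\delta_0,C>0$, independent of $(\hat t,x_0)$, with the following property. In (L), suppose that $|\bar z-z_*|\le\varepsilon_*$ on $\mathcal Q$. In (G), suppose that $|\bar z|\le M$ on $\mathcal Q$, in which case the constants depend on $M$.

Then, for $\delta\le\delta_0$ and $|h|\le A\delta^{\kappa-1}$, there is $\hat y\in W^{2,1}$, supported in $\mathcal Q$, with $\hat y_i=0$ on $\partial\Omega$ for $i\ge2$ and

$$\hat y_t-D\Delta\hat y=F(\hat y)-h\psi+E,\qquad|E|\le A^{-p}\delta^{\kappa+1}.\tag{9}$$

Moreover, $|\hat y_1|\le CA$, and $|\hat y|\le C$ in (L).

*Proof:* *Step 1: the pulse in $\Omega$.* Let $\hat Q=f'(z_*)$ if $r=1$, and $\hat Q=0$ if $r=2$. For $a\in\mathbb B$, let $\omega$ solve $\omega_t=D\Delta\omega+\hat Q\omega$ in $\Omega$, starting from rest, with boundary value $BU_a(s,X')$. Put $w=\delta^{2N}\partial_t^N\omega$. If $r=2$, only $w_1$ is nonzero.

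The maximum principle and Gronwall's lemma bound $\omega$ for $t\le\hat t+1$. For $i\ge2$, the block $(\omega_i,\dots,\omega_m)$ has zero boundary values and is forced only by $\omega_{i-1}$. By induction, $|\omega_i|\le C(\delta\rho)^{2(i-1)}$.

Near a point of $\mathcal Q$, rescale space by $\delta\rho$ and time by $(\delta\rho)^2$, with $\rho$ frozen at that point. The functions $(\delta\rho)^{-2(i-1)}\omega_i$ are bounded. Since $\hat Q_{il}=0$ for $l<i-1$, they solve a system with uniformly smooth coefficients. Their boundary values vanish if $\rho$ is large and are uniformly smooth otherwise. Local estimates and (4) give

$$|w_i|+|\nabla_Xw_i|\le C\delta^{2(i-1)}\rho^{2(i-1)-2N}\le C\delta^{2(i-1)}\rho^{-\nu-6}\quad\text{on }\mathcal Q.\tag{10}$$

Let $\delta\to0$ along a sequence on which $a$ converges. By the same estimates, a subsequence of $\omega_1$ converges locally in $C^\infty$, in the variables $(s,X)$. The limit is the unique bounded solution of the half-space problem. Together with (5) and (10), this yields

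$$\sup_{\mathcal Q}\rho^{\nu+2}|w_1-W_a|\to0\quad\text{as }\delta\to0,\text{ uniformly in }a\text{ and }x_0.\tag{11}$$

*Step 2: the equation for the correction.* We seek $y_i=Aw_i+\alpha_iY_i$, where

$$\alpha_i=A^p\delta^{2(i-r+1)}\quad(i\ge r),\qquad\alpha_1=A\delta\quad\text{if }r=2 .$$

We have $\delta^2\Delta_x=\Delta_X+\mathcal R$, with $|\mathcal RY|\le C\delta(|X||\nabla^2Y|+|\nabla Y|)$. The equation $y_t-D\Delta y=F(y)-h\psi$ becomes $\mathcal LY=\mathcal S(a,Y)$, where

$$\mathcal S_i=d_i\mathcal RY_i+\frac{\delta^2}{\alpha_i}\big(F_i(y)-A(\hat Qw)_i-h_i\psi\big)-q_iY_{i-1}.$$

Let $\chi$ be a smooth cutoff, equal to $1$ for $|P|\le1$ and to $0$ for $|P|\ge2$. Put $\chi_R(P)=\chi(R^{-1}\circ P)$ and

$$\mathcal N(a,Y)=\chi_R\,\mathcal S(a,Y)-\hat g(W_a)e_r .$$

Let $K_0=1+\max_a\|\mathcal G(\hat g(W_a)e_r)\|_{\mathcal Y}$. On $\mathbb B\times\{\|Y\|_{\mathcal Y}\le K_0\}$, the map $\mathcal N$ is continuous into $\mathcal X$. We claim that

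$$\|\mathcal N(a,0)\|_{\mathcal X}+\operatorname{Lip}_Y\mathcal N\le C\varepsilon_*+o(1)\qquad(\delta\to0),\tag{12}$$

uniformly in the other parameters. The term $C\varepsilon_*$ is absent in (G).

*Step 3: the Lipschitz constant.* The term $\chi_R\mathcal R$ has norm $O(\delta R)$. The other terms have Jacobian entries

$$\mathcal J_{il}=\delta^2\frac{\alpha_l}{\alpha_i}\,\partial_lf_i(\bar z+y)-q_i\mathbf 1_{\{l=i-1\}},\qquad l\ge i-1 .$$

For $l\ge i$, these are $O(\delta^2)$. In (G), this uses the Lipschitz bounds and the fact that $f_1$ depends only on $z_1$. If $r=2$, then $\mathcal J_{21}=\delta A^{1-p}\partial_1f_2=O(\delta)$, since $|y_1|\le CA$. On $\mathcal Q$, multiplication by an $O(\delta)$ coefficient maps $\mathcal Y_{\nu_l}$ into $\mathcal X_{\nu_i+2}$ with norm at most $C\delta R^{2m}\le C\delta^{1/2}$.

It remains to consider $\mathcal J_{i,i-1}$ for $i>r$. This entry vanishes in (G) and when $r=1$. In (L) with $r=2$, the function $f_i$ is independent of $z_1$, and $y_l=O(\delta^2)$ for $l\ge2$. Hence the entry is $O(\varepsilon_*+\delta^2)$. No weight is lost here, because $\nu_{i-1}=\nu_i+2$.

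*Step 4: the value at $Y=0$.* The term containing $h$ is supported in $|P|<1$ and is $O(\delta^{\kappa-2m-n-2})=O(\delta)$.

If $r=2$, the other terms in $\mathcal S_1$ are $O(\delta|w_1|)$, and those in $\mathcal S_i$, $i\ge3$, vanish. In $\mathcal S_2$ we have

$$A^{-p}F_2(Aw)=\hat g(w_1)+\begin{cases}O(\varepsilon_*|w_1|)&\text{in (L)},\\O(A^{-1}|w_1|)&\text{in (G)}.\end{cases}$$

If $r=1$, the linear couplings cancel, and the other terms in $\mathcal S_i$ equal

$$\delta^{2-2i}\sum_{l\ge i}w_l\int_0^1\big(\partial_lf_i(\bar z+\theta w)-\partial_lf_i(z_*)\big)\,d\theta .$$

By (10), the terms with $l>i$ are $O(\delta^2\rho^{-\nu-6})$. For $l=i\ge2$, the function $\partial_if_i$ is independent of $z_1$, so the term is $O((\varepsilon_*+\delta^2)\rho^{-\nu-6})$. For $l=i=1$, it equals $\hat g(w_1)$ up to an error of that size. With (5), (10) and (11), this proves (12).

*Step 5: solution and cutoff.* Choose $\varepsilon_*$ and $\delta_0$ small. By (12), the map

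$$Y\mapsto\mathcal G\big(\hat g(W_a)e_r+\mathcal N(a,Y)\big)$$

is a uniform contraction of the ball of radius $K_0$. Its fixed point $Y^a$ is continuous in $a$. By Lemma 2, (6) and (12), the continuous map

$$a\mapsto a-\mathcal T\Lambda\big(\hat g(W_a)e_r+\mathcal N(a,Y^a)\big)$$

sends $\mathbb B$ into itself. Brouwer's theorem gives a fixed point, at which the value of $\Lambda$ is zero. By Lemma 2, the corresponding $y$ solves $y_t-D\Delta y=F(y)-h\psi$ for $|P|\le R$.

Put $\hat y=\chi_{R/2}\,y$. The error $E$ consists of $\chi_{R/2}F(y)-F(\hat y)$ and a commutator, and is supported in $R/2\le|P|\le R$. On that set, $|y|+|\nabla_Xy|\le CA^pR^{-\nu_m}\le1$. By (4),

$$|E|\le CA^p\delta^{-2}R^{-\nu_m}\le A^{-p}\delta^{\kappa+1}.$$

The boundary conditions and the bounds on $\hat y$ follow from Lemma 2 and (10). ∎

## IV. Exact Controllability and Stabilization

### A. Reduction to a Fully Actuated System

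Fix a nonempty open set $\Gamma_0\subset\partial\Omega$ whose closure lies in $\Gamma$. Let $t_1=t_0+\tau$ with $0<\tau\le1$, and put

$$\Sigma=(t_0+\tau/4,\ t_0+\tau/2)\times\Gamma_0 .$$

We use the following classical result, in which *every* state is actuated.

**Proposition 1** ([24], [25]). Let $F^\flat(t,x,y)$ be measurable in $(t,x)$, and $C^1$ and uniformly Lipschitz in $y$, with $F^\flat(t,x,0)=0$. For every bounded $y^0$, there is a vector-valued $h$, vanishing outside $\Sigma$, with $\|h\|_\infty\le e^{C/\tau}\|y^0\|_\infty$, such that the solution of

$$\zeta_t=D\Delta\zeta+F^\flat(\zeta),\qquad\zeta|_{\partial\Omega}=-D^{-1}h,\qquad\zeta(t_0)=y^0$$

satisfies $\zeta(t_1)=0$. The constant $C$ depends only on $\Omega$, $\Gamma_0$, $D$ and the Lipschitz constant.

The references treat one equation. For a system, one adds the scalar Carleman estimates, taken with a common weight, and absorbs the bounded coupling. The fixed-point argument is unchanged. The boundary version follows by extending $\Omega$ across $\Gamma_0$, controlling in a ball away from $\overline\Omega$, and taking traces.

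We now replace this vector control by pulses. Fix a neighborhood $\mathcal O$ of $\overline{\Gamma_0}$ in $\overline\Omega$.

**Lemma 6.** Let $(\bar z,\bar u)$ be a solution on $[t_0,t_1]$ with $|\bar z|\le M$, and let $\varepsilon=\|y(t_0)\|_\infty$. In (L), suppose that $|\bar z-z_*|\le\varepsilon_*$ on $[t_0,t_1]\times\mathcal O$. In (G), suppose that $y_1(t_0)=0$.

There is $C$, independent of $t_0$, $\tau$, $y(t_0)$ and of the choice of such $\bar z$, for which the following holds with $K=e^{C/\tau}$. If $K\delta\le1$ and $K\varepsilon\le A\delta^{\kappa-1}$, then some bounded control $u$ gives

$$\|y(t_1)\|_\infty\le K\big(\varepsilon\,\delta^{1/(8n)}+\delta^{\kappa+1}\big).\tag{13}$$

In (L), we also have

$$|y|+|u-\bar u|\le C,\qquad\sup_t\|y(t)\|_{L^2}+\|u-\bar u\|_{L^2}\le C\delta^{1/8}.\tag{14}$$

*Proof:* We write $K_1$ for constants of the form $e^{C/\tau}$, and choose $K$ at the end to dominate all of them.

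*Step 1: the control.* In (L), let $F^\flat$ be a globally Lipschitz truncation that equals $F$ for $|y|\le1$. In (G), truncate only the variable $y_1$, so that $F^\flat=F$ for $|y_1|\le1$. Take $h$ and $\zeta$ from Proposition 1. In (G), apply it to the last $m-1$ equations, so that $h_1=0$ and $\zeta_1=0$.

Let $\ell=\delta^{1/(2n)}$, and choose a maximal $\ell$-separated set of points $(\hat t_k,x_k)$ in $\Sigma$. There are at most $C\ell^{-n}=C\delta^{-1/2}$ of them. Partition $\Sigma$ into cells by assigning each point to a nearest center, and let $h^k$ be the integral of $h$ over the $k$th cell. Then $\sum_k|h^k|\le K_1\varepsilon$.

Apply Lemma 5 at each center, with the vector $h^k$. The regions $\mathcal Q_k$ have diameter at most $C\delta R\ll\ell$, so they are disjoint. Since $K\delta\le1$, they lie in $(t_0,t_0+3\tau/4)\times\mathcal O$ and meet the lateral boundary only over $\Gamma$. Let $\hat y$ and $E$ be the sums of the resulting functions, and set

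$$u=\bar u+\hat y_1|_\Gamma .$$

By (9), the function $\eta=y-\hat y$ vanishes on $\partial\Omega$, equals $y$ at $t_0$ and $t_1$, and solves

$$\eta_t-D\Delta\eta=F(\hat y+\eta)-F(\hat y)+\sum_kh^k\psi_k-E .$$

*Step 2: a first bound.* We have

$$|F(\hat y+\eta)-F(\hat y)|+|F(\eta)|\le C(|\eta|+\delta^{\kappa+1}).\tag{15}$$

In (L), this holds as long as $|\eta|\le1$. In (G), the first equation gives $|\eta_1|\le CA^{-p}\delta^{\kappa+1}$, and $g_0'$ is $O(A^{p-1})$ on the relevant range, which yields (15).

Since $\int\|\psi_k(t)\|_\infty\,dt\le C\delta^{-n-1}$, the maximum principle and Gronwall's lemma give

$$\|\eta\|_\infty\le K_1\varepsilon\,\delta^{-n-1}+C\delta^{\kappa+1}.\tag{16}$$

In (L), the right side is at most $\delta<1$. So in both settings the solution exists up to $t_1$, and $F(\eta)=F^\flat(\eta)$.

In (L), $\hat y$ is bounded. The time slices of its support, and the support of $u-\bar u$, have measure at most $C\delta^{-1/2}(\delta R)^n\le C\delta^{1/4}$. This proves (14).

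*Step 3: the terminal error.* Write $F^\flat(\eta)-F^\flat(\zeta)=V(\eta-\zeta)$, with $V(t,x)$ a bounded matrix. Let $\varphi$ solve $-\varphi_t=D\Delta\varphi+V^\top\varphi$ with zero boundary values, where $\varphi(t_1)$ is a test function with $L^1$ norm one. Then $\|\varphi(t)\|_{L^1}\le C$. Parabolic smoothing bounds the $W^{2,1}$ norm of $\varphi$ on $(t_0,t_0+3\tau/4)\times\Omega$ by $K_1$.

Put $G=F(\hat y+\eta)-F(\hat y)-F(\eta)$. Testing the equations for $\eta$ and $\zeta$ against $\varphi$ and subtracting, we find

$$\langle\eta(t_1),\varphi(t_1)\rangle=\Big(\sum_kh^k\cdot\iint\psi_k\varphi-\int_\Sigma h\cdot\partial_{\mathbf n}\varphi\Big)+\iint(G-E)\cdot\varphi .$$

By (8), the bracket is at most $K_1\varepsilon\ell^{1/4}=K_1\varepsilon\delta^{1/(8n)}$. The term with $E$ is $O(\delta^{\kappa+1})$.

The function $G$ is supported in the regions $\mathcal Q_k$, where $|\varphi|\le K_1\delta R$. Therefore

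$$\sum_k\iint_{\mathcal Q_k}|\varphi|\le K_1\delta^{-1/2}(\delta R)^{n+3}\le K_1\delta^{n+2}.$$

By (15) and (16), the term with $G$ is at most $K_1(\varepsilon\delta+\delta^{\kappa+1})$. Taking the supremum over $\varphi(t_1)$ proves (13). ∎

### B. Main Results

The first theorem answers Problem 1(i).

**Theorem 1.** Consider system (1), with arbitrary $n$, $m$, $D$, $\Omega$ and $\Gamma$ as in Section II, under Assumption 1. Let $T>0$, and let $(\bar z,\bar u)$ be a trajectory on $[0,T]$. Suppose that $\bar u(t_*,x_*)$ is admissible, in the sense of Assumption 2, for at least one $(t_*,x_*)\in(0,T]\times\Gamma$.

Then there are $\varepsilon_0,C,\gamma>0$ with the following property. Whenever $\varepsilon:=\|z^0-\bar z(0)\|_\infty\le\varepsilon_0$, there is a control with $\|u\|_\infty\le C$ such that

$$z(T)=\bar z(T),\qquad\sup_t\|z(t)-\bar z(t)\|_{L^2}+\|u-\bar u\|_{L^2}\le C\varepsilon^\gamma .$$

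*Proof:* See Appendix A. ∎

By a *steady state* we mean a time-independent trajectory. We call it admissible if its control takes an admissible value somewhere on $\Gamma$.

**Corollary 1.** Let Assumption 1 hold.

(i) If two steady states are joined by a path of admissible steady states that is continuous in $C(\overline\Omega;\mathbb R^m)$, then each can be steered exactly to the other in finite time.

(ii) Let $\bar z$ be an admissible steady state, and let $\tau\in(0,1]$. There are $\varepsilon_0,\gamma\in(0,1)$ and a sampled-data feedback, which determines the control on $[k\tau,(k+1)\tau]$ from $z(k\tau)$, such that $\varepsilon:=\|z^0-\bar z\|_\infty\le\varepsilon_0$ implies

$$\|z(t)-\bar z\|_{L^2}\le\varepsilon^{\gamma(1+\gamma)^{\lfloor t/\tau\rfloor}}\qquad(t\ge0).$$

*Proof:* See Appendix A. ∎

The second theorem answers Problem 1(ii).

**Theorem 2.** Consider system (1), with arbitrary $n$, $m$, $D$, $\Omega$ and $\Gamma$ as in Section II, under Assumption 3. For every $T>0$, every trajectory $\bar z$ on $[0,T]$ and every $z^0\in L^\infty(\Omega;\mathbb R^m)$, there is a bounded control such that $z(T)=\bar z(T)$.

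*Proof:* See Appendix B. ∎

**Remark 2.** No property of the linearized system with one boundary input is used. In particular, the unactuated block may be arbitrarily unstable, and the diffusion coefficients may be equal or distinct.

**Remark 3.** The feedback in Corollary 1 is obtained by a fixed-point argument, and we do not claim that it is continuous. Its pulses become shorter as the error decreases, but their amplitude does not tend to zero. They also change sign, so positivity of the states is not guaranteed.

## V. Example

Let $\Omega=(0,\pi)$ and $\Gamma=\{\pi\}$, and consider

$$
\begin{aligned}
\partial_tz_1&=\partial_x^2z_1+7z_1-10z_2+b_2z_1^2+b_3z_1^3,\\
\partial_tz_2&=10\,\partial_x^2z_2+10z_1-9z_2 .
\end{aligned}\tag{17}
$$

For $b_3<0$, this is a FitzHugh–Nagumo system. The reaction matrix $Q$ at the origin has trace $-2$ and determinant $37$, so it is Hurwitz. Diffusion destabilizes the first two spatial modes, and gives them the same growth rate. Indeed,

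$$\varphi^*(x)=\begin{pmatrix}10\sin x+5\sin2x\\-5\sin x-\sin2x\end{pmatrix}$$

satisfies $D(\varphi^*)''+Q^\top\varphi^*=\varphi^*$. Moreover, $(\varphi_1^*)'(\pi)=0$ and $\varphi_1^*=10\sin x\,(1+\cos x)\ge0$. By (2), for every control,

$$\frac{d}{dt}\langle z,\varphi^*\rangle=\langle z,\varphi^*\rangle+\int_0^\pi(b_2z_1^2+b_3z_1^3)\,\varphi_1^*\,dx .\tag{18}$$

### A. Without the Cubic Term

Let $b_3=0$, and take $z^0=\pm\varepsilon\varphi^*$ with the sign of $b_2$ (either sign if $b_2=0$). By (18), $|\langle z(t),\varphi^*\rangle|\ge e^t|\langle z^0,\varphi^*\rangle|$ as long as the solution exists. The system is therefore neither locally null controllable nor locally stabilizable. So condition (3) cannot be omitted from Theorem 1.

**Remark 4.** For $b_2=b_3=0$, system (17) satisfies Assumptions 1 and 3 of [3], with $k_Q=9$ and $\delta_0=1$ in the notation used there. Hence the boundary result [3, Theorem 2] requires an additional nonresonance hypothesis.

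### B. With the Cubic Term

If $b_3\ne0$, every value is admissible with $r=1$, so Theorem 1 applies to every trajectory. In particular, (17) is locally null controllable if and only if $b_3\ne0$.

Now take $b_3=-1$ and $b_2>0$. The integral in (18) is nonnegative as long as $z_1\le b_2$. Every solution that goes from $\varepsilon\varphi^*$ to zero must therefore exceed the level $z_1=b_2$, however small $\varepsilon>0$ is. Consequently, Theorem 1 cannot be obtained by any argument that keeps the state uniformly close to the target.

## VI. Conclusion

A nonlinearity of odd leading degree in the actuated state, placed as in Assumption 2, makes a reaction-diffusion cascade locally exactly controllable to trajectories through one Dirichlet input. This holds for all diffusion coefficients and in every dimension. Under Assumption 3, the result is global. We have not treated Neumann actuation, output feedback, or a global result in which the unactuated states enter the first equation.

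## Appendix A: Proof of Theorem 1 and Corollary 1

Let $v_*=\bar u(t_*,x_*)$, so that $\bar z(t_*,x_*)=z_*$. By continuity, there are $\theta\in(0,t_*)$ and a neighborhood $\mathcal O$ of $x_*$ such that $|\bar z-z_*|\le\varepsilon_*$ on $[t_*-\theta,t_*]\times\mathcal O$. Choose $\Gamma_0$ with closure in $\mathcal O\cap\Gamma$.

Consider a subinterval $[t_0,t_1]$ of length $\tau\le1$ and an error $\varepsilon=\|y(t_0)\|_\infty>0$. Apply Lemma 6 in setting (L) with $\delta=\varepsilon^{1/\kappa}$, and put $\gamma=1/(16n\kappa)$. If $2K\le\delta^{-1/(16n)}$, the hypotheses of the lemma hold, and the right side of (13) is at most $\varepsilon\delta^{1/(16n)}=\varepsilon^{1+\gamma}$. Hence there is $C_1$ such that $\varepsilon\le e^{-C_1/\tau}$ implies

$$\|y(t_1)\|_\infty\le\varepsilon^{1+\gamma},\qquad\sup_t\|y(t)\|_{L^2}+\|u-\bar u\|_{L^2}\le\varepsilon^\gamma .\tag{19}$$

If $\varepsilon=0$, we take $u=\bar u$.

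Let $\tau_k=\tau_0(1+\gamma)^{-k}$, with $\tau_0\le1$ and $\theta':=\sum_k\tau_k\le\theta$. Use $u=\bar u$ until time $t_*-\theta'$. For small $\varepsilon_0$, the solution exists until then, and its error $\varepsilon'$ at that time satisfies

$$\varepsilon'\le C\|z^0-\bar z(0)\|_\infty\le e^{-C_1/\tau_0}.$$

Apply (19) on consecutive intervals of lengths $\tau_k$. By induction, the error at the start of the $k$th interval is at most

$$(\varepsilon')^{(1+\gamma)^k}\le e^{-C_1/\tau_k},$$

so every step is allowed.

By (14), the state and the control remain uniformly bounded. By (19), $y(t)\to0$ in $L^2$ as $t\uparrow t_*$. Identity (2) therefore passes to the limit, and $z(t_*)=\bar z(t_*)$. We use $u=\bar u$ afterwards. Summing (19) gives the estimate of Theorem 1.

For Corollary 1(ii), apply (19) on each sampling interval, with $\varepsilon_0=e^{-C_1/\tau}$.

For Corollary 1(i), fix a steady state on the path, and choose $\mathcal O$ so that it is within $\varepsilon_*/2$ of $z_*$ there. All nearby steady states on the path satisfy the hypotheses of Lemma 6 with the same $v_*$, $M$, $\Gamma_0$ and $\mathcal O$. By compactness, there is $\varepsilon_0>0$ such that every steady state on the path can be reached in time one from its $\varepsilon_0$-neighborhood in $L^\infty$. Divide the path into finitely many steps of size at most $\varepsilon_0$ and concatenate the controls. ∎

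## Appendix B: Proof of Theorem 2

Under Assumption 3, bounded data give global solutions: one solves the first equation, and then a globally Lipschitz system. Let $\tau=\min\{1,T/3\}$, and use $u=\bar u$ until time $T-3\tau$.

On $[T-3\tau,T-2\tau]$, apply Proposition 1 to the first error equation alone. This gives a bounded control with $y_1(T-2\tau)=0$. Let $\varepsilon=\|y(T-2\tau)\|_\infty$, which may be large.

On $[T-2\tau,T-\tau]$, apply Lemma 6 in setting (G). Since $A\delta^{\kappa-1}=\delta^{-1}$, its hypotheses hold for all small $\delta$. By (13), $\|y(T-\tau)\|_\infty\to0$ as $\delta\to0$.

Every value is admissible, so Theorem 1 applies on $[T-\tau,T]$ with some radius $\varepsilon_0$. Fix $\delta$ so that $\|y(T-\tau)\|_\infty\le\varepsilon_0$. Theorem 1 then gives $z(T)=\bar z(T)$. ∎
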